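# The Price of Stronger Repulsion in Diverse Sampling from Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

PoolDPP draws $N$ strings from a language model and selects $K$ of them with a determinantal point process (DPP). Prada-Corral et al. (2026) show that $N=O(\rho K^2)$ draws suffice for constant error, where $\rho$ measures the mismatch between the proposal and the target's inclusion probabilities. We study how far this guarantee extends when repulsion is strengthened by raising the determinant to a power $\beta$. For every fixed $\beta>2$ and every bound $\rho\ge2$, we prove that the worst-case pool size is $\rho K^{\beta+2}$, up to powers of $\log K$. The upper bound holds for all $\beta\ge1$, is attained by importance weighting, and depends on neither the number of strings nor the embedding dimension. The lower bound applies to every rule that selects from the pool, even one that knows the target. Both bounds count draws from the proposal and ignore the cost of selection.

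## 1 Introduction

A user who asks for ten different answers and receives ten similar ones will want to turn the diversity up. The PoolDPP method of Prada-Corral et al. (2026) offers two modes. It can sample from a DPP on a pool of candidate strings, or it can search the pool for a set of maximum determinant. In their open-ended experiment, it is the search mode that extends the quality–diversity frontier. However, only the sampling mode has a distributional guarantee. A standard way to move between sampling and search is to raise the determinant to a power $\beta>1$ (Mariet et al., 2018).

Does a small pool still suffice? Existing arguments do not say. The analysis of PoolDPP rests on the negative correlation of DPPs. Earlier reductions to a small random domain require a determinantal, log-concave or strongly Rayleigh target (Dereziński et al., 2018; Anari and Dereziński, 2020; Anari et al., 2022b). Log-concavity covers $\beta\le1$ (Anari et al., 2019). Under the weaker assumption of entropic independence, the required domain grows polynomially with the base set (Anari et al., 2022a), and for strings the base set is infinite. Work on $\beta>1$ has concentrated on computational complexity (Ohsaka, 2022). We know of no earlier pool-size bound for these targets that is independent of the base set.

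We prove that $O(\rho K^{\beta+2}\log^4K)$ draws suffice for every fixed $\beta\ge1$. For every fixed $\beta>2$, we construct targets on which this exponent cannot be improved when $\rho\ge2$ is allowed. On the same targets, even the best proposal needs $K^\beta$ draws, up to logarithmic factors. The polynomial guarantee therefore survives at each fixed strength of repulsion, but beyond $\beta=2$, each further unit of $\beta$ costs a factor of $K$.

## 2 Exponentiated Determinantal Point Processes

**The target.** Let $\mathcal Y$ be a countable set of strings. Each string has a **quality** $\kappa(y)\ge0$, with $\sum_y\kappa(y)<\infty$, and a unit-norm **embedding** $\phi(y)\in\mathbb R^D$. Fix $K\ge2$ and $\beta\ge1$. Throughout, we write $p=2\beta$ and $x_y=\kappa(y)^{1/p}\phi(y)$. The weight of a finite set $S$ is
$$
f(S)=\operatorname{vol}(x_S)^p=\Big(\prod_{y\in S}\kappa(y)\Big)\det(\Phi_S^\top\Phi_S)^\beta,
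$$
where $\operatorname{vol}(x_S)$ is the volume spanned by $(x_y)_{y\in S}$ and $\Phi_S$ has the embeddings as columns. The **target** is $P(S)=f(S)/Z$ on sets of size $K$. We assume that the normalizer $Z$ is positive.

At $\beta=1$, this is a $K$-DPP. For a language model $p_{\rm LM}$ and temperature $T$, the choice $\kappa=p_{\rm LM}^{\beta/T}$ gives the normalized $\beta$th power of the PoolDPP target. As $\beta\to\infty$, it concentrates on that target's modes.

**Mismatch.** Let $m(y)=P(y\in S)$, so that $\sum_ym(y)=K$. A **proposal** is a distribution $q$ on $\mathcal Y$ that is positive wherever $\kappa$ is. Following Prada-Corral et al. (2026), we measure its mismatch by
$$
\rho=\frac1{K^2}\sum_{y:\,m(y)>0}\frac{m(y)^2}{q(y)}\ \ge\ 1 .
$$

## 3 Pool-Based Inference

A **pool** consists of $N$ independent draws $y^{(1)},\dots,y^{(N)}$ from $q$. A **selector** is any randomized rule that returns $K$ distinct strings from the pool or reports failure. It may know $P$ and $q$ and use unlimited computation. Its **output law** $\overline P$ averages over the pool and the rule's own randomness.

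Our upper bound uses the direct extension of PoolDPP, which we call **$\beta$-PoolDPP**. It chooses a set $I$ of $K$ pool positions with probability proportional to
$$
\Big(\prod_{i\in I}\frac{\kappa(y^{(i)})}{q(y^{(i)})}\Big)\det(\Phi_I^\top\Phi_I)^\beta
$$
and returns the strings at those positions. It fails if all these weights vanish. Redrawing the pool in that case can only decrease $\mathrm{KL}(P\|\overline P)$.

## 4 Algorithm Analysis

We state the results here and defer their proofs to App. A.

**A substitute for negative correlation.** At $\beta=1$, we have $P(A\subseteq S)\le\prod_{y\in A}m(y)$. We replace this inequality with one that compares a set to the sets obtained by exchanging some of its members. Let $\Lambda=(44K)^\beta$.

**Lemma 4.1 (Exchange inequality).** *For every $\beta\ge1$ and $H\subseteq\mathcal Y$, there is a function $s_H:H\to\mathbb R_{\ge0}$ with $\sum_{y\in H}s_H(y)\le\Lambda$ and the following property. For all disjoint $R\subseteq\mathcal Y$ and $A\subseteq H$ with $|R|+|A|=K$,*
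$$
f(R\cup A)\le\Big(\prod_{y\in A}s_H(y)\Big)\sum_{A'\subseteq H\setminus R,\ |A'|=|A|}f(R\cup A').
$$
▶ Proof in App. A.1.

For $|A|=1$, this is a sensitivity bound for subspace approximation. Our proof builds on the position of Lewis (1978) and the projection argument of Varadarajan and Xiao (2012). The sum above runs over unordered sets, which saves a factor of $|A|!$ over repeated use of the one-string bound.

**Finite-sample bound.** The scores $s_H(y)$ can greatly exceed $m(y)$, and $\rho$ controls only the latter. We therefore apply the lemma again to the strings with unusually large scores, and repeat. The total inclusion probability allowed to these strings halves at each repetition.

**Theorem 4.2 (Upper bound).** *Let $\beta\ge1$ and $N\ge K\ge2$, and suppose that*
$$
\theta:=\frac{(44K)^\beta K^2\rho}{N-K+1}\le1 .
$$
*Then the output law of $\beta$-PoolDPP satisfies*
$$
\mathrm{KL}(P\|\overline P)\le8\,\theta^{1/4}\big\lceil\log_2(K^2/\theta)\big\rceil .
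$$
▶ Proof in App. A.2.

**A matching lower bound.** For $\beta>2$, the extra factor of $K^\beta$ is needed just for the pool to contain a typical set.

**Theorem 4.3 (Lower bound).** *Fix $\beta>2$. There is a constant $C=C(\beta)$ such that, for all sufficiently large $K$, some target with a finite base set and $D=K$ has the following two properties.*

1. *For every $\rho_0\ge1$, there is a proposal with $\rho\le\rho_0$ under which every selector has $\mathrm{TV}(P,\overline P)\ge1-C/\log K$ whenever*
$$
N\le\frac{K^{\beta+1}+(\rho_0-1)K^{\beta+2}}{(\log K)^C}.
$$
2. *Under every proposal, every selector has $\mathrm{TV}(P,\overline P)\ge1-C/\log K$ whenever $N\le K^\beta/(\log K)^C$.*

▶ Proof in App. A.4.

Let $N^\star_\beta(K,\rho_0)$ be the least $N$ such that every target and proposal with $\rho\le\rho_0$ admit a selector with $\mathrm{KL}(P\|\overline P)\le0.1$.

**Corollary 4.4 (The pool exponent).** *Fix $\beta>2$. There is a constant $C=C(\beta)$ such that, for all sufficiently large $K$ and all $\rho_0\ge2$,*
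$$
\frac{\rho_0K^{\beta+2}}{(\log K)^C}\le N^\star_\beta(K,\rho_0)\le C\rho_0K^{\beta+2}(\log K)^4 .
$$
The upper bound follows from Theorem 4.2 by taking $\theta$ to be a small constant times $(\log K)^{-4}$. The lower bound follows from Theorem 4.3 and Pinsker's inequality.

## 5 A Hard Instance

We construct a target that is nearly uniform on about $K^\beta$ sets. Each of these sets contains a few strings that belong to none of the others. A pool can supply such a set only if it contains all of those strings.

**Intuition.** Take two randomly oriented orthonormal bases of $\mathbb R^k$. There are $\binom kd^2$ ways to replace $d$ vectors of one basis by $d$ vectors of the other. Each result has weight about $\binom kd^{-\beta}$. For $\beta>2$, mixtures are therefore negligible, and a sample commits to a whole basis. We use this choice as a switch.

We connect $t\approx\beta\log_2K$ switches in series. Each switch applies one of two rotations to a low-dimensional channel. For every setting of the switches, we add $t$ short vectors, called *keys*. The channel carries these keys onto the last $t$ coordinates under that setting, and scatters them under every other setting.

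**Parameters.** Fix $\beta>2$, and let $\ell=\ln K$, $a=(2\beta+4)/(\beta-2)$ and $b=\beta(a+9)+2$. Set
$$
t=\Big\lfloor\log_2\frac{K^\beta}{\ell^b}\Big\rfloor,\qquad J=2^t,\qquad k=\lfloor K/t\rfloor-1,
$$
$$
d_0=\lfloor k/\ell^a\rfloor,\qquad n=\lfloor d_0/\ell^3\rfloor,\qquad\lambda=(J/k)^{1/p}.
$$
Thus $t=\Theta(\ell)$, $k=\Theta(K/\ell)$ and $n=\Theta(K/\ell^{a+4})$. Implicit constants depend only on $\beta$.

**Switches and channel.** We work in the orthogonal sum $V_1\oplus\dots\oplus V_{t+1}$, where $V_j=\mathbb R^k$ for $j\le t$ and $V_{t+1}=\mathbb R^t$. Draw the following objects independently and uniformly:

- an orthogonal $k\times k$ matrix $O$;
- linear isometries $F_j:\mathbb R^n\to V_j$, for $j\le t$;
- orthogonal $n\times n$ matrices $U_{j,s}$, for $j\le t$ and $s\in\{0,1\}$.

Let $F_{t+1}=\lambda\Pi$, where $\Pi:\mathbb R^n\to V_{t+1}$ keeps the first $t$ coordinates. The two bases of $V_j$ are $b_{j,0,i}=e_i$ and $b_{j,1,i}=Oe_i$, for $i\le k$. The **switch vectors** are
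$$
x_{j,s,i}=b_{j,s,i}-F_{j+1}U_{j,s}F_j^\top b_{j,s,i}.
$$

**Keys.** For $\sigma\in\{0,1\}^t$, let $U_\sigma=U_{t,\sigma_t}\cdots U_{1,\sigma_1}$. The **keys** of $\sigma$ are
$$
z_{\sigma,i}=\lambda^{-1}F_1U_\sigma^\top e_i,\qquad i\le t .
$$
Let $S_\sigma$ consist of these $t$ keys and the $tk$ switch vectors $x_{j,\sigma_j,i}$.

Each vector $x$ above represents one string, with quality $\|x\|^p$ and embedding $x/\|x\|$. To reach size exactly $K$, we add $K-t(k+1)$ unit vectors in new orthogonal directions. They belong to every set of positive probability, and we omit them from the notation.

**Proposition 5.1 (Concentration on $J$ sets).** *Fix $\beta>2$. For all sufficiently large $K$, there is a realization of the construction in which*
$$
f(S_\sigma)=1\ \text{ for all }\sigma,\qquad J\le Z\le J\big(1+O(1/\ell)\big),\qquad\sum_{\text{keys }y}m(y)\le2\ell^3 .
$$
▶ Proof in App. A.3.

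**Positive correlation.** For some $\sigma$, the keys of $\sigma$ have total inclusion probability at most $2\ell^3/J$. Any two of them occur together with probability at least $1/(2J)$. They therefore violate negative correlation by a factor of at least $J/(2\ell^6)$, which is $K^\beta$ up to logarithms.

## 6 Conclusion

Pool-based sampling remains possible at every fixed strength of determinantal repulsion, whatever the number of strings and the embedding dimension. For fixed $\beta>2$ and mismatch bound $\rho\ge2$, it costs $\rho K^{\beta+2}$ draws in the worst case, up to logarithms. In that regime, no selector improves the exponent achieved by importance weighting.

**Limitations.** For $1<\beta\le2$, we prove only the upper bound. For an exactly matched proposal ($\rho=1$), our bounds differ by a factor of about $K$. Theorem 4.2 decays more slowly in $N$ than the $1/N$ bound known at $\beta=1$. The lower bound is asymptotic and uses adversarial embeddings, so it makes no prediction for a particular embedder at small $K$. Finally, we give no efficient implementation of the selection step. Sampling exponentiated DPPs is computationally hard for sufficiently large exponents (Ohsaka, 2022).

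## A Deferred Proofs

We write $(N)_c=N(N-1)\cdots(N-c+1)$ and $m(H)=\sum_{y\in H}m(y)$.

### A.1 Proof of Lemma 4.1

Say that a function $s\ge0$ **dominates** a family of vectors $(u_y)$ if every linear functional $h$ satisfies
$$
|h(u_y)|^p\le s(y)\sum_z|h(u_z)|^p\qquad\text{for all }y.
$$
This property passes to every linear image of the family.

**1. Lewis position.** Suppose that the vectors $u_z$ span $\mathbb R^d$ and $\sum_z\|u_z\|^p<\infty$. After an invertible linear map, we may assume that
$$
\sum_z\|u_z\|^{p-2}u_zu_z^\top=I,\qquad\sum_z\|u_z\|^p=d \tag{1}
$$
(Lewis, 1978). Indeed, these are the Lagrange conditions for maximizing $|\det B|$ subject to $\sum_z\|Bu_z\|^p\le d$. For a unit vector $v$, Hölder's inequality and $|\langle u_z,v\rangle|\le\|u_z\|$ give the two sides of
$$
d^{1-\beta}\le\sum_z|\langle u_z,v\rangle|^p\le1. \tag{2}
$$
By the left side, $y\mapsto d^{\beta-1}\|u_y\|^p$ dominates the family. Its sum is $d^\beta$.

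**2. Square determinants.** Suppose that $s$ dominates a family in $\mathbb R^d$ with $\sum_z\|u_z\|^p<\infty$. We claim that, for $|A|=d$,
$$
|\det u_A|^p\le e^{d(\beta-1)}\Big(\prod_{y\in A}s(y)\Big)\sum_{|A'|=d}|\det u_{A'}|^p. \tag{3}
$$
This is trivial unless the family spans. It is invariant under invertible maps, so assume (1). The right side of (2), with $v=u_y/\|u_y\|$, gives $\|u_y\|^p\le s(y)$. Hadamard's inequality then gives $|\det u_A|^p\le\prod_{y\in A}s(y)$.

Next, as in the rounding argument of Nikolov (2015), apply Cauchy–Binet to (1). Together with Hölder's inequality, it gives
$$
1=\sum_{|A'|=d}(\det u_{A'})^2\prod_{z\in A'}\|u_z\|^{p-2}\le\Big(\sum_{|A'|=d}|\det u_{A'}|^p\Big)^{1/\beta}\Big(\frac{d^d}{d!}\Big)^{1-1/\beta}.
$$
Since $d^d/d!\le e^d$, this proves (3).

**3. Choice of scores.** Choose a $(K-1)$-dimensional subspace $F\subset\mathbb R^D$ minimizing $\sum_{z\in H}\operatorname{dist}(x_z,F)^p$, and call the minimum $\Delta$. A minimizer exists by compactness and dominated convergence. Write $x_z=v_z+\varepsilon_z$, where $v_z$ is the orthogonal projection onto $F$.

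By step 1, some $s$ with $\sum_z s(z)\le K^\beta$ dominates $(v_z)_{z\in H}$. Define
$$
s_H(y)=2^{p-1}\Big(\frac{K\|\varepsilon_y\|^p}{\Delta}+2^pe^{\beta-1}s(y)\Big).
$$
If $\Delta=0$, all $\varepsilon_y$ vanish, and we omit every term containing them. We have $\sum_ys_H(y)\le(16eK)^\beta\le\Lambda$.

**4. Comparing volumes.** Fix $R$ and $A$, and put $c=|A|$. We may assume $f(R)>0$. Let $Q$ be the orthogonal projection onto $\operatorname{span}(x_R)^\perp$. Then $f(R\cup A')=f(R)\operatorname{vol}(Qx_{A'})^p$ if $A'$ is disjoint from $R$, and $\operatorname{vol}(Qx_{A'})=0$ otherwise. For $0\le i\le c$, define
$$
Z_i^x=\sum_{A'\subseteq H,\,|A'|=i}\operatorname{vol}(Qx_{A'})^p,
$$
and define $Z_i^v$ in the same way.

Adding a vector multiplies a volume by its distance from the current span. Every span involved has dimension at most $K-1$, so $iZ_i^x\ge\Delta Z_{i-1}^x$. Hence
$$
\Delta^jZ^x_{i-j}\le(i)_j\,Z^x_i\qquad(0\le j\le i\le c). \tag{4}
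$$
Expanding an exterior product and using convexity gives, for every finite $B\subseteq H$,
$$
\operatorname{vol}(Qx_B)^p\le2^{|B|(p-1)}\sum_{E\subseteq B}\Big(\prod_{y\in E}\|\varepsilon_y\|^p\Big)\operatorname{vol}(Qv_{B\setminus E})^p. \tag{5}
$$
The same inequality holds with $x$ and $v$ exchanged. Summing that version over $|B|=i$ and using (4) yields
$$
Z_i^v\le2^{i(p-1)}\sum_{j=0}^i\frac{\Delta^j}{j!}Z^x_{i-j}\le2^{ip}Z_i^x. \tag{6}
$$

**5. Conclusion.** Let $B\subseteq A$ have size $i$, and let $G$ be an $i\times D$ standard Gaussian matrix. By rotation invariance, $\mathbb E|\det(GQv_B)|^p$ equals $\operatorname{vol}(Qv_B)^p$ times a positive constant depending only on $i$ and $p$. Apply (3) to the family $(GQv_z)$ and take expectations. With (6) and (4), this gives
$$
\operatorname{vol}(Qv_B)^p\le e^{i(\beta-1)}\Big(\prod_{y\in B}s(y)\Big)Z_i^v\le\Big(\prod_{y\in B}2^pe^{\beta-1}s(y)\Big)\Big(\frac K\Delta\Big)^{c-i}Z_c^x .
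$$
Substituting into (5) gives $\operatorname{vol}(Qx_A)^p\le Z_c^x\prod_{y\in A}s_H(y)$. Multiplying by $f(R)$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

Put $N'=N-K+1$ and $L=\lceil\log_2(K^2/\theta)\rceil\ge2$.

**1. Nested sets.** Let $\mu_i=K2^{-i}$ and $H_0=\mathcal Y$. Given $H_i$, take $s_i=s_{H_i}$ from Lemma 4.1 and define
$$
H_{i+1}=\{y\in H_i:\ \mu_is_i(y)>2\Lambda m(y)\}.
$$
Since $\sum_y s_i(y)\le\Lambda$, we have $m(H_i)\le\mu_i$ for every $i$. In particular, $m(H_L)\le\theta/K$.

Let $Y_i=H_i\setminus H_{i+1}$ for $0\le i<L$. For a set $S$ of size $K$, define
$$
W(S)=\max_{0\le i<L}\frac{|S\cap H_i|}{\mu_i},\qquad g(S)=\lceil\log_2W(S)\rceil .
$$
Then $1\le W\le2^{L-1}$, so $g(S)$ takes at most $L$ values. Bounding the maximum by a sum gives $\mathbb E_PW\le L$. Write $P_g=P(g(S)=g)$.

**2. Joint inclusion probabilities.** We claim that, for every finite $A$ and every $g\ge0$,
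$$
P(A\subseteq S,\ g(S)=g)\le\prod_{i<L}\frac1{|A\cap Y_i|!}\prod_{y\in A\setminus H_L}2^{g+1}\Lambda m(y)\prod_{y\in A\cap H_L}Ks_0(y). \tag{7}
$$
Partition $A$ into $A_0=A\cap(Y_0\cup H_L)$ and $A_i=A\cap Y_i$ for $1\le i<L$. Put $h_0=K$ and $h_i=2^g\mu_i$ for $i\ge1$. Let $\mathcal G_i$ be the event that $|S\cap H_j|\le h_j$ for all $j\le i$. The event $g(S)=g$ implies $\mathcal G_{L-1}$.

For each $S\in\mathcal G_i$ containing $A_0\cup\dots\cup A_i$, apply Lemma 4.1 with $H=H_i$ to exchange $A_i$. Both the removed and the inserted strings lie in $H_i$, so the exchange preserves $|S\cap H_j|$ for every $j\le i$. Each resulting set $S'$ therefore lies in $\mathcal G_i$. It arises at most $\binom{|S'\cap H_i|}{|A_i|}\le h_i^{|A_i|}/|A_i|!$ times. Consequently,
$$
P\Big(\bigcup_{j\le i}A_j\subseteq S,\ \mathcal G_i\Big)\le\frac{\prod_{y\in A_i}h_is_i(y)}{|A_i|!}\;P\Big(\bigcup_{j<i}A_j\subseteq S,\ \mathcal G_i\Big).
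$$
Apply this for $i=L-1,\dots,0$, using $\mathcal G_i\subseteq\mathcal G_{i-1}$ between applications. Since $h_is_i(y)\le2^{g+1}\Lambda m(y)$ on $Y_i$, we obtain (7).

**3. Splitting the divergence.** Let $n_y$ be the number of copies of $y$ in the pool. On the support of $P$, set
$$
\widehat f(S)=\frac{P(S)}{(N)_K}\prod_{y\in S}\frac{n_y}{q(y)},\qquad\widehat Z_g=\sum_{S:\,g(S)=g}\widehat f(S),\qquad\widehat Z=\sum_g\widehat Z_g .
$$
These are the unbiased weights of Prada-Corral et al. (2026), applied to our target. We have $\mathbb E\widehat f(S)=P(S)$ and $\overline P(S)=\mathbb E[\widehat f(S)/\widehat Z]$, with $0/0=0$.

Let $\mathbb E^S$ denote expectation over the pool after reweighting by $\widehat f(S)/P(S)$. Jensen's inequality gives $\log(P(S)/\overline P(S))\le\mathbb E^S\log\widehat Z$. Average over $S$, apply the log-sum inequality, and use Jensen's inequality again:
$$
\mathrm{KL}(P\|\overline P)\le\mathbb E[\widehat Z\log\widehat Z]\le\sum_g\mathbb E\Big[\widehat Z_g\log\frac{\widehat Z_g}{P_g}\Big]\le\mathbb E_{S\sim P}\log\frac{\mathbb E^S\widehat Z_{g(S)}}{P_{g(S)}}. \tag{8}
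$$

**4. Overlaps.** The identity $n_y^2=(n_y)_2+n_y$ and the factorial moments of the multinomial distribution give
$$
\mathbb E^S\widehat f(S')=P(S')\sum_{A\subseteq S\cap S'}\frac{(N)_{2K-|A|}}{(N)_K^2}\prod_{y\in A}\frac1{q(y)} .
$$
The factorial ratio is at most $1/(N)_{|A|}\le(N')^{-|A|}$. Writing $g=g(S)$, we obtain
$$
\mathbb E^S\widehat Z_g\le\sum_{A\subseteq S}\frac{\Pr_{S'\sim P}(A\subseteq S',\ g(S')=g)}{\prod_{y\in A}N'q(y)} . \tag{9}
$$
Define
$$
X_i=4\Lambda W(S)\sum_{y\in S\cap Y_i}\frac{m(y)}{N'q(y)},\qquad\xi_y=\frac{Ks_0(y)}{N'q(y)},
$$
$$
\Psi(S)=2\sum_{i<L}\sqrt{X_i}+\sum_{y\in S\cap H_L}\log(1+\xi_y).
$$
The empty set contributes $P_g$ to (9). Bound the other terms by (7), using $2^{g+1}\le4W(S)$. The $c$th elementary symmetric polynomial of nonnegative numbers with sum $X$ is at most $X^c/c!$, and $\sum_cX^c/(c!)^2\le e^{2\sqrt X}$. Therefore
$$
\mathbb E^S\widehat Z_g\le P_g+e^{\Psi}-1\le P_g\,e^\Psi\,(1+\Psi/P_g).
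$$
Insert this into (8). The inequality $\log(1+x)\le\sqrt x$, Cauchy–Schwarz, and $\mathbb E_P[1/P_{g(S)}]\le L$ give
$$
\mathrm{KL}(P\|\overline P)\le\mathbb E_P\Psi+\sqrt{L\,\mathbb E_P\Psi}. \tag{10}
$$

**5. The mean of $\Psi$.** Since $\mathbb E_P\sum_{y\in S}m(y)/q(y)=K^2\rho$, two applications of Cauchy–Schwarz give
$$
\mathbb E_P\Big[2\sum_{i<L}\sqrt{X_i}\Big]\le4\sqrt{L\theta\,\mathbb E_PW}\le4L\sqrt\theta .
$$
Cauchy–Schwarz also gives $\sum_ym(y)\sqrt{\xi_y}\le\sqrt{K\theta}$. Using $\log(1+\xi)\le2\xi^{1/4}$ and Cauchy–Schwarz once more,
$$
\sum_{y\in H_L}m(y)\log(1+\xi_y)\le2\sqrt{m(H_L)}\,(K\theta)^{1/4}\le2\sqrt\theta .
$$
Thus $\mathbb E_P\Psi\le5L\sqrt\theta$. The right side of (10) is at most $5L\sqrt\theta+\sqrt5L\theta^{1/4}\le8L\theta^{1/4}$. ∎

### A.3 Proof of Proposition 5.1

The **distance** between two sets $S,S'$ of equal size is $|S\setminus S'|$. We first bound the weight of sets within distance $d_0$ of some $S_\sigma$, and then the weight of all remaining sets. Throughout, $K$ is sufficiently large in terms of $\beta$.

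**1. The sets $S_\sigma$ have weight one.** Let $B_\sigma$ consist of the vectors $x_{j,\sigma_j,i}$ and the standard basis of $V_{t+1}$. Its matrix is block triangular with orthogonal diagonal blocks, so its determinant is $\pm1$. Every $u\in V_j$, for $j\le t$, satisfies
$$
u=\sum_i\langle b_{j,\sigma_j,i},u\rangle\,x_{j,\sigma_j,i}+F_{j+1}U_{j,\sigma_j}F_j^\top u. \tag{11}
$$
Write $T_{j,h}=U_{h-1,\sigma_{h-1}}\cdots U_{j,\sigma_j}$, with $T_{j,j}=I$. Iterating (11) shows that the coordinates of $F_jv$ in $B_\sigma$ are
$$
\langle b_{h,\sigma_h,i},F_hT_{j,h}v\rangle\ \text{ on }x_{h,\sigma_h,i}\quad(j\le h\le t),\qquad\lambda\Pi T_{j,t+1}v\ \text{ on }V_{t+1}, \tag{12}
$$
and zero elsewhere. In particular, the last $t$ coordinates of $z_{\tau,i}$ are $\Pi U_\sigma U_\tau^\top e_i$. They equal $e_i$ when $\tau=\sigma$. Hence $f(S_\sigma)=1$ and $Z\ge J$.

**2. Other coordinates are small.** A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\ell/\sqrt d$ in absolute value with probability at most $2e^{-\ell^2/2}$. We apply this to $K^{O(1)}$ coordinates, so with probability $1-o(1)$ the following bounds hold for all $\sigma$ at once. Put $\eta=2\ell/\sqrt k$.

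- *Keys.* By (12), every key has coordinates at most $\eta/\lambda$ in absolute value on the switch vectors of $B_\sigma$. If $\tau\ne\sigma$, then $U_\sigma U_\tau^\top$ is Haar distributed, because one of its independent factors occurs exactly once. The last $t$ coordinates of $z_{\tau,i}$ are therefore at most $\ell/\sqrt n$.
- *Unused switch vectors.* Let $s\ne\sigma_j$ and $u=b_{j,s,i}$. By (11),
$$
x_{j,s,i}=\sum_{i'}\langle b_{j,\sigma_j,i'},u\rangle\,x_{j,\sigma_j,i'}+F_{j+1}(U_{j,\sigma_j}-U_{j,s})F_j^\top u .
$$
The coefficients in the sum are entries of $O$. By (12), every later switch coordinate has the form $\langle u,F_jv\rangle$, where $\|v\|\le2$ and $(u,v)$ is independent of $F_j$. Each of the last $t$ coordinates is $\lambda$ times such a quantity. So the switch coordinates are at most $\eta$, and the last $t$ coordinates are at most $\lambda\eta$.

Give each string $y\notin S_\sigma$ a column factor: $c_y=1$ for a switch vector and $c_y=1/\lambda$ for a key. Put $\lambda'=\lambda\sqrt{k/n}$. In $B_\sigma$, the switch coordinates of $y$ are at most $\eta c_y$, and its last $t$ coordinates are at most $\lambda'\eta c_y$.

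Now change basis from $B_\sigma$ to $S_\sigma$. The last $t$ coordinates become the coordinates on the keys of $\sigma$. Each switch coordinate changes by at most
$$
t\cdot\lambda'\eta c_y\cdot\frac\eta\lambda=\frac{2t\ell}{\sqrt n}\,\eta c_y\le\eta c_y .
$$
Give each $u\in S_\sigma$ a row factor: $r_u=1$ for a switch vector and $r_u=\lambda'$ for a key. The coordinate $M_{uy}$ of $y$ on $u$ then satisfies
$$
|M_{uy}|\le2\eta\,r_uc_y,\qquad\text{and}\qquad\sum_{y\notin S_\sigma}c_y^p\le tk+\frac{tJ}{\lambda^p}=2tk. \tag{13}
$$

**3. Nearby sets.** Replacing $I\subseteq S_\sigma$ by $I'$, with $|I|=|I'|=d$, gives a set of weight $|\det M_{I,I'}|^p$. By Hadamard's inequality and (13), this is at most
$$
(4\eta^2d)^{\beta d}\prod_{u\in I}r_u^p\prod_{y\in I'}c_y^p .
$$
The column products sum to at most $(2tk)^d/d!$. Over the sets $I$ containing exactly $j$ keys, the row products sum to
$$
\binom tj\binom{tk}{d-j}(\lambda')^{pj}\le\frac{(tk)^d}{d!}\Big(\frac{d(\lambda')^p}k\Big)^j .
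$$
Use $d!\ge(d/e)^d$ and $2e^2\,16^\beta t^2\le\ell^3$. The total weight $Z_d$ at distance $d\ge1$ from $S_\sigma$ then satisfies
$$
Z_d\le\sum_{j=0}^{\min(d,t)}\delta_d^{\,d-j}\,\zeta_d^{\,j},\qquad\delta_d=\ell^{2\beta+3}\Big(\frac dk\Big)^{\beta-2},\qquad\zeta_d=\ell^{2\beta+3}d^{\beta-1}\frac J{n^\beta},
$$
where $\zeta_d=\delta_d\cdot d(\lambda')^p/k$.

Our choice of $a$ gives $\delta_d\le1/\ell$ for $d\le d_0$. Our choice of $b$ gives $J/n^\beta=O(\ell^{-5\beta-2})$. Hence $\zeta_d\le1/\ell$ for $d\le\ell^3$, and $\zeta_d\le K^\beta$ for all $d\le K$. It follows that
$$
\sum_{1\le d\le\ell^3}Z_d\le\sum_{d\ge1}(d+1)\ell^{-d}=O(1/\ell), \tag{14}
$$
$$
Z_d\le(t+1)\,\ell^{\,t-d}K^{\beta t}\le e^{-d}\qquad(\ell^3<d\le d_0). \tag{15}
$$

**4. A single switch.** Let $w(d)=\sum_{|I|=|I'|=d}|\det O_{I,I'}|^p$. For $0<d<k$, a squared $d\times d$ minor of $O$ is distributed as a product of independent variables $B_i\sim\mathrm{Beta}(i/2,(k-d)/2)$, for $i=1,\dots,d$. This is Wilks's product formula (Anderson, 2003, Ch. 8). The mean of the product is $\binom kd^{-1}$.

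Represent $B_i$ as $G/(G+G')$ with independent gamma variables. The ratio is independent of its denominator, so Jensen's inequality gives
$$
\frac{\mathbb EB_i^\beta}{(\mathbb EB_i)^\beta}\le\frac{\mathbb EG^\beta}{(\mathbb EG)^\beta}=\frac{\Gamma(i/2+\beta)}{\Gamma(i/2)(i/2)^\beta}=1+O(1/i).
$$
Thus $\mathbb Ew(d)\le K^{O(1)}\binom kd^{2-\beta}$. By Markov's inequality, with probability $1-o(1)$,
$$
w(d)\le K^{O(1)}\,2^{-(\beta-2)\min(d,k-d)}\qquad\text{for all }0\le d\le k. \tag{16}
$$
Fix a realization satisfying (13) and (16).

**5. Distant sets.** We treat the channel as a perturbation of low rank. Let $X$ have as columns all switch vectors, all keys, and the standard basis of $V_{t+1}$. The last $t$ columns are used only in this step. Obtain $X^0$ by replacing each $x_{j,s,i}$ with $b_{j,s,i}$ and each key with zero.

The columns of $X-X^0$ lie in the sum of the ranges of $F_1,\dots,F_{t+1}$. So $X-X^0$ has rank at most $\nu=tn+t=O(d_0/\ell^2)$, and its norm is $K^{O(1)}$. Since $X^0(X^0)^\top\succeq I$, we can write $X=X^0(I+E)$, where $\operatorname{rank}E\le\nu$ and $\|E\|\le K^{O(1)}$. Cauchy–Binet gives
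$$
\det X_S=\sum_{S'}\det X^0_{S'}\,\det(I+E)_{S',S}.
$$
The matrix $(I+E)_{S',S}$ has rank at most $|S\cap S'|+\nu$, so only sets $S'$ within distance $\nu$ of $S$ contribute. At most $\nu$ of its singular values exceed $1$, so its determinant is at most $K^{O(\nu)}$ in absolute value. There are $K^{O(\nu)}$ sets within distance $\nu$ of any given set. Therefore
$$
|\det X_S|^p\le K^{O(\nu)}\sum_{S':\,|S\setminus S'|\le\nu}|\det X^0_{S'}|^p. \tag{17}
$$

Suppose that $S$ is farther than $d_0$ from every $S_\sigma$. Each $S'$ in (17) is then at distance at least $d_0-\nu-t\ge d_0/2$ from every $B_\sigma$.

If $\det X^0_{S'}\ne0$, then $S'$ consists of the $t$ auxiliary columns and exactly $k$ vectors from each switch. Let $k_j$ be the number it takes from the second basis of switch $j$. Its distance from the nearest $B_\sigma$ is $\sum_j\min(k_j,k-k_j)$. The sets with given counts $(k_j)$ have total weight $\prod_jw(k_j)$ under $X^0$.

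Sum (17) over the distant sets $S$. Each $S'$ is counted at most $K^{O(\nu)}$ times, so by (16) their total weight is at most
$$
K^{O(\nu)}K^{O(t)}\,2^{-(\beta-2)d_0/2}=e^{O(d_0/\ell)}\,2^{-(\beta-2)d_0/2}\le e^{-\ell^3}. \tag{18}
$$

**6. Conclusion.** Summing (14) and (15) over $\sigma$ and adding (18) gives $Z\le J(1+O(1/\ell))$. By (15) and (18), a sample from $P$ lies within distance $\ell^3$ of some $S_\sigma$, except with probability $O(e^{-\ell^3})$. Its expected number of keys is therefore at most $t+\ell^3+O(Ke^{-\ell^3})\le2\ell^3$. ∎

### A.4 Proof of Theorem 4.3

Take the target of Proposition 5.1.

**1. The pool rarely contains all keys of one setting.** This step is a birthday argument of the kind discussed by Anari et al. (2022a). Let $q$ give mass $\gamma_\sigma$ to the keys of $\sigma$, and put $\gamma=\sum_\sigma\gamma_\sigma$. A selector can return $S_\sigma$ only if the pool contains all $t$ of those keys. A union bound and the AM–GM inequality give
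$$
\overline P(S_\sigma)\le\prod_{i=1}^tNq(z_{\sigma,i})\le(N\gamma_\sigma/t)^t .
$$
We also have $P(S_\sigma)\le2^{-t}$. Since $\min(2^{-t},x^t)\le2^{1-t}x$ for $x\ge0$,
$$
1-\mathrm{TV}(P,\overline P)=\sum_S\min\big(P(S),\overline P(S)\big)\le O(1/\ell)+\frac{2N\gamma}{tJ}.
$$
The right side is $O(1/\ell)$ whenever $N\le J/\gamma$. Because $\gamma\le1$ and $J\ge K^\beta/(2\ell^b)$, this proves the second claim.

**2. A proposal with small mismatch.** Let $\alpha=m(\text{keys})/K$, so that $0<\alpha\le2\ell^3/K$. Put
$$
\gamma=\frac{\alpha^2}{\alpha+\rho_0-1}\le\alpha .
$$
Let $q$ give mass $\gamma$ to the keys and $1-\gamma$ to the other strings, proportionally to $m$ within each group. Every string belongs to some $S_\sigma$, so $q$ has full support. Its mismatch is
$$
\rho=\frac{\alpha^2}\gamma+\frac{(1-\alpha)^2}{1-\gamma}\le(\alpha+\rho_0-1)+(1-\alpha)=\rho_0 .
$$
Finally,
$$
\frac J\gamma=J\Big(\frac1\alpha+\frac{\rho_0-1}{\alpha^2}\Big)\ge\frac{K^{\beta+1}+(\rho_0-1)K^{\beta+2}}{8\,\ell^{\,b+6}} .
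$$
Together with step 1, this proves the first claim. ∎
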